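# OPIAL'S CONDITION AND THE DOUBLE BACKWARD METHOD: PASSTY'S ERGODIC THEOREM EXTENDS TO $\ell^p$ BUT NOT TO $L^p$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double backward method is studied in a uniformly convex and uniformly smooth Banach space, for two m-accretive operators whose sum is m-accretive and has a zero. The indices satisfy $\sum\lambda_n=\infty$, $\sum\rho(\lambda_n)<\infty$ and $\sum|\lambda_n-\mu_n|<\infty$, where $\rho$ is the modulus of smoothness. We prove that the averages converge weakly to a zero of the sum if the space satisfies Opial's condition. Conversely, if a uniformly convex and uniformly smooth space $Y$ fails Opial's condition, this conclusion fails in $Y\oplus_r\mathbb R$, $1<r<\infty$, for suitable operators and indices. Thus, for $1<p<\infty$, Passty's ergodic theorem extends to $\ell^p$, with the sharp summability exponent $\min\{p,2\}$, but not to $L^p[0,1]$ unless $p=2$. Without Opial's condition we prove a dual ergodic theorem, and convergence of the averages when the second operator is locally bounded at the solutions.

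2020 *Mathematics Subject Classification.* 47H06, 47H25, 47J25, 46B20.

*Key words and phrases.* Accretive operator, resolvent, double backward method, ergodic convergence, Opial's condition.

## 1. Introduction

Let $A$ and $B$ be m-accretive operators in a Banach space $X$. The equilibria of the evolution equation $x'+Ax+Bx\ni0$ are the solutions of

$$0\in(A+B)x. \tag{1.1}$$

One would like to find them using only the separate resolvents $J_A^\lambda$ and $J_B^\mu$.

In Hilbert space there are three classical ways to do so. The Peaceman–Rachford and Douglas–Rachford methods [13] depend on the nonexpansiveness of $2J_A^\lambda-I$. This property can fail in other spaces, and the Douglas–Rachford iterates can be unbounded already in dimension two (Remark 5.2). The third is the double backward method

$$x^{n}=(J_B^{\mu_n}\circ J_A^{\lambda_n})x^{n-1},\qquad n\ge1, \tag{1.2}$$

whose steps are nonexpansive in every space. Its iterates need not converge, so one studies the averages

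$$z^n=\frac1{t_n}\sum_{k=1}^n\lambda_kx^k,\qquad t_n=\sum_{k=1}^n\lambda_k. \tag{1.3}$$

After work of Lions [12], Passty [17] proved their weak convergence in Hilbert space for equal indices in $\ell^2\setminus\ell^1$. Altwaijry, Chebbi and Xu [1] allowed distinct indices with summable differences.

For a single mapping or operator, ergodic theory has long been available in Banach spaces. Baillon [2] treated $L^p$. Bruck [5] and Reich [19] treated uniformly convex spaces with a Fréchet differentiable norm, and Hirano [8] those with Opial's condition. See also [6, 15] for resolvents and semigroups. In this theory, as in [21], either of the two geometric hypotheses suffices. Forward-backward splitting has been extended to Banach spaces as well [14], with one operator single-valued and inverse strongly accretive. We know of no published extension of Passty's theorem to two general m-accretive operators.

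We show that for the double backward method the two geometric hypotheses are not interchangeable. Assume that the spaces are uniformly convex and uniformly smooth, that $A+B$ is m-accretive and has a zero, and that

$$\sum_n\lambda_n=\infty,\qquad \sum_n\rho(\lambda_n)<\infty,\qquad \sum_n|\lambda_n-\mu_n|<\infty, \tag{1.4}$$

where $\rho$ is the modulus of smoothness. In Hilbert space, (1.4) is the condition of [1]. Under Opial's condition, $\{z^n\}$ converges weakly to a solution, with no further assumption on the operators (Theorem 3.5). Conversely, if this statement holds in $Y\oplus_r\mathbb R$, then $Y$ satisfies Opial's condition (Corollary 4.4). In $L^p[0,1]$, $p\ne2$, with $\lambda_n=\mu_n=1/(n\log(n+1))$, the iterates and their averages can converge weakly to a point which is not a solution, even when $A+B$ is strongly accretive.

Theorem 3.6 gives two results that do not need Opial's condition. Section 5 shows that the exponent $\min\{p,2\}$, which (1.4) requires in $\ell^p$, cannot be increased.

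## 2. Preliminaries

Throughout, $X$ is a real, uniformly convex and uniformly smooth Banach space of dimension at least two. Put $\Phi=\frac12\|\cdot\|^2$. Its derivative is the duality map $j$, which is uniformly continuous on bounded sets and has a continuous inverse. The modulus of smoothness

$$\rho(t)=\sup\{\tfrac12(\|x+th\|+\|x-th\|)-1:\ \|x\|=\|h\|=1\}$$

is convex, 1-Lipschitz and positive for $t>0$, and $\rho(t)/t\to0$ as $t\to0$. There is a constant $L$ such that $\rho(s)/s^2\le L\rho(t)/t^2$ for $0<t\le s$ [11, Section 1.e]. In particular, (1.4) implies $\{\lambda_n\}\in\ell^2$. In $\ell^p$ and $L^p$, $\rho(t)$ has order $t^{\min\{p,2\}}$ near $0$.

Let $\Delta(e,h)=\Phi(e+h)-\Phi(e)-\langle h,je\rangle$. For each $M>0$ there is $K_M$ such that

$$0\le\Delta(e,th)\le K_M(1+\|e\|)\rho(t)\qquad(\|h\|\le M,\ 0\le t\le M). \tag{2.1}$$

Indeed, for $e\ne0$ the definition of $\rho$ gives $\Delta(e,th)\le\frac12M^2t^2+2\|e\|^2\rho(Mt/\|e\|)$. The inequality involving $L$ bounds the first term, and also the second when $\|e\|\le M$. When $\|e\|>M$, use the convexity of $\rho$.

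The function $\Phi$ is uniformly convex on bounded sets [22]. Suppose that $f$ is a pointwise limit, along a sequence or an ultrafilter, of averages of functions $\Phi(\cdot-x)$ with $x$ in a fixed bounded set. Then $f$ is coercive and uniformly convex on bounded sets. It therefore has a unique minimizer on each nonempty closed convex set, and minimizing sequences converge to it. By (2.1), $f$ is differentiable, and $\nabla f$ is the pointwise weak limit of the corresponding gradients.

**Definition 2.1.** An operator $C\subset X\times X$ is *accretive* if $\langle c-c',j(w-w')\rangle\ge0$ whenever $c\in Cw$ and $c'\in Cw'$. It is *m-accretive* if, in addition, $I+C$ is surjective.

An m-accretive operator $C$ has no proper accretive extension, and its resolvents $J_C^\lambda=(I+\lambda C)^{-1}$ are nonexpansive on $X$. The sets $D=\overline{\operatorname{dom}}\,C$ and $C^{-1}0$ are closed and convex. The formula $G(t)w=\lim_k(J_C^{t/k})^kw$ defines a continuous semigroup of nonexpansive maps on $D$, whose set of common fixed points is $C^{-1}0$. Trajectories starting in $\operatorname{dom}C$ are Lipschitz. A continuous accretive map defined on all of $X$ is m-accretive. For these facts see [3].

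**Definition 2.2.** A space satisfies *Opial's condition* if $x_k\rightharpoonup\xi$ and $y\neq\xi$ imply $\liminf\|x_k-\xi\|<\liminf\|x_k-y\|$.

Hilbert spaces, finite-dimensional spaces and $\ell^p$, $1<p<\infty$, satisfy this condition. The spaces $L^p[0,1]$, $p\ne2$, do not [16].

We also use Bruck's inequality [5]. For each ball there is a continuous, strictly increasing $\gamma$ with $\gamma(0)=0$ such that

$$\gamma\big(\|U(\theta x+(1-\theta)y)-\theta Ux-(1-\theta)Uy\|\big)\le\|x-y\|-\|Ux-Uy\| \tag{2.2}$$

for all nonexpansive $U$, all $x,y$ in the ball and all $\theta\in[0,1]$. The next lemma adapts an argument of Bruck and Reich [5, 19].

**Lemma 2.3.** *Let $U_k:X\to X$ be nonexpansive and let $\{x_k\}$ be bounded. Suppose that $U_ky\to y$ and $\|x_k-y\|-\|U_kx_k-y\|\to0$ for both $y=w$ and $y=w'$. Then $\langle U_kx_k-x_k,j(w-w')\rangle\to0$.*

*Proof.* Fix $\theta\in(0,1)$. By (2.2), the points $U_k(w+\theta(x_k-w))$ and $w+\theta(U_kx_k-w)$ differ by $o(1)$. Since $U_kw'\to w'$,

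$$\Phi(w-w'+\theta(U_kx_k-w))\le\Phi(w-w'+\theta(x_k-w))+o(1).$$

By (2.1), $\limsup\langle U_kx_k-x_k,j(w-w')\rangle\le K\rho(\theta)/\theta$ with $K$ independent of $\theta$. Let $\theta\to0$, and then exchange $w$ and $w'$. □

**Remark 2.4.** Let $Q$ be a linear projection of norm one from a smooth space $Z$ onto $X$. For $x\in X$, smoothness gives $jx=Q^*jx$, so $jx$ vanishes on $\ker Q$. Hence, if $A$ is m-accretive in $X$, then $x\mapsto Ax+\ker Q$ is m-accretive in $Z$, with resolvents $J_A^\lambda Q$. This operation preserves sums and zeros, so it carries examples from $X$ to $Z$.

## 3. The Double Backward Method

Call $(A,B)$ a *regular pair* if $A$, $B$ and $C=A+B$ are m-accretive and $S=C^{-1}0\neq\emptyset$. Call positive indices *admissible* if they satisfy (1.4). The known result reads as follows. (The maximality of $A+B$ is not stated in [1, Theorem 3.4], but it is used in the proof.)

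**Theorem 3.1** ([17, 1]). *In a Hilbert space, for every regular pair and all admissible indices, $\{z^n\}$ converges weakly to a point of $S$.*

In this section we fix a regular pair and admissible indices. The numbers $\varepsilon_n=\rho(\lambda_n)+|\lambda_n-\mu_n|$ are summable, and $\rho(\mu_n)\le\varepsilon_n$. Let $U_{n,m}$ be the composition of steps $m+1,\dots,n$ of (1.2), so that $x^n=U_{n,m}x^m$. Three lemmas precede the main theorem.

**Lemma 3.2.** *Let $a\in Aw$, $b\in Bw$, $x^+=J_B^\mu J_A^\lambda x$ and $e=J_A^\lambda x-w$. Then $\|e\|\le\|x-w-\lambda a\|$ and*

$$\Phi(x^+-w)\le\Phi(x-w-\lambda a-\mu b)+\Delta(e,-\mu b), \tag{3.1}$$

$$\Phi(x^+-w)\le\Phi(x-w)+\langle\lambda a+\mu b,j(w-x^+)\rangle+\Delta(e,\lambda a). \tag{3.2}$$

*Proof.* Put $e^+=x^+-w$. Accretivity gives

$$\langle x-w-\lambda a-e,je\rangle\ge0,\qquad\langle e-\mu b-e^+,je^+\rangle\ge0.$$

Thus $\|e\|\le\|x-w-\lambda a\|$ and $\|e^+\|\le\|e-\mu b\|$. By convexity,

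$$\Phi(x-w-\lambda a-\mu b)\ge\Phi(e)-\mu\langle b,je\rangle=\Phi(e-\mu b)-\Delta(e,-\mu b),$$

which proves (3.1). In the same way,

$$\Phi(x-w)+\Delta(e,\lambda a)\ge\Phi(e+\lambda a)\ge\Phi(e^+)+\langle\lambda a+\mu b,je^+\rangle,$$

which is (3.2). □

**Lemma 3.3.** *Suppose that $w^{n-1}=w^n+\lambda_n(a_n+b_n)$ for $n>m$, where $a_n\in Aw^n$, $b_n\in Bw^n$ and $\|b_n\|\le M$. Then $d_n=\|U_{n,m}x-w^n\|$ satisfies*

$$1+d_n^2\le(1+K\varepsilon_n)(1+d_{n-1}^2), \tag{3.3}$$

*where $K$ depends only on $M$, the space and the indices. Consequently:*

(a) *The points $U_{n,m}x$ are uniformly bounded for $x$ in a bounded set.*

(b) *For $u\in S$, $\lim\|x^n-u\|$ exists, and $\sup_{n\ge m}\|U_{n,m}u-u\|\to0$ as $m\to\infty$.*

(c) *At most one weak cluster point of $\{z^n\}$ lies in $S$.*

*Proof.* Apply (3.1) with $w=w^n$. By (2.1),

$$d_n^2\le(d_{n-1}+M|\lambda_n-\mu_n|)^2+K'(1+d_{n-1}+M\lambda_n)\rho(\mu_n),$$

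and (3.3) follows. Taking $w^n\equiv u\in S$, with constant $a_n=-b_n$, gives (a) and (b).

For $u,u'\in S$, apply Lemma 2.3 to $U_{n_k,m_k}$ and $x^{m_k}$, where $n_k\ge m_k\to\infty$. It shows that $\langle x^n,j(u-u')\rangle$ converges, and hence so does $\langle z^n,j(u-u')\rangle$. If $u$ and $u'$ are both weak cluster points of $\{z^n\}$, then $\|u-u'\|^2=0$. □

By (3.2) and (a), for each $c\in Cw$ there is a constant $K_{w,c}$ such that

$$\Phi(x^n-w)\le\Phi(x^{n-1}-w)+\lambda_n\langle c,j(w-x^n)\rangle+K_{w,c}\,\varepsilon_n. \tag{3.4}$$

The constant can be chosen uniformly for orbits that start, at any step, in a given bounded set. In Hilbert space one now averages (3.4), using the linearity of $j$. We instead treat (3.4) as an approximate form of Bénilan's integral inequality [4].

Put $t_0=0$. Let $x(t)=x^n$ on $(t_{n-1},t_n]$ and $x(t)=x^0$ for $t\le0$. Write $f_t(y)=\Phi(y-x(t))$. These functions are equi-Lipschitz on bounded sets.

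**Lemma 3.4.** *The following hold as $t\to\infty$.*

(a) *For $w\in\operatorname{dom}C$ there is $M$ such that $f_{t+s}(w)\le f_t(w)+Ms+o(1)$, uniformly in $s\ge0$. Moreover, $U_{n,m}w\to w$ if $m\to\infty$ and $t_n-t_m\to0$.*

(b) *For $y\in X$ and $h>0$, $\ f_t(J_C^hy)\le\int_0^\infty f_{t-hs}(y)e^{-s}\,ds+o(1)$.*

(c) *For $w\in D$ and $T>0$, $\ f_{t+T}(G(T)w)\le f_t(w)+o(1)$.*

*Proof.* For (a), sum (3.4) along $\{x^n\}$ and along $\{U_{n,m}w\}_n$.

For (b), let $w=J_C^hy$ and $c=(y-w)/h$. Put $\alpha_n=\Phi(w-x^n)$ and $\beta_n=\Phi(y-x^n)$. Convexity gives $\langle c,j(w-x^n)\rangle\le(\beta_n-\alpha_n)/h$. So (3.4) yields

$$\alpha_n\le e^{-\lambda_n/h}\alpha_{n-1}+(1-e^{-\lambda_n/h})\beta_n+O(\varepsilon_n+\lambda_n^2).$$

The errors are summable, so iteration proves (b) for $t=t_n$. It follows for all $t$, because the integral is Lipschitz in $t$ and $\lambda_n\to0$.

In (c) we may assume by density that $w\in\operatorname{dom}C$. Let $0<T'<T$, and let $\Gamma$ be a sum of $k$ independent exponential variables of mean $T'/k$. Applying (b) $k$ times, and then (a), gives

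$$\begin{aligned}f_{t+T}\big((J_C^{T'/k})^kw\big)&\le\mathbb E f_{t+T-\Gamma}(w)+o(1)\\&\le f_t(w)+M\,\mathbb E|T-\Gamma|+\mathbb P(\Gamma>T)\sup_sf_s(w)+o(1).\end{aligned}$$

The variable $\Gamma$ has mean $T'$ and variance $T'^2/k$. Let $t\to\infty$, then $k\to\infty$, and then $T'\uparrow T$. □

We can now prove the positive half of our main result.

**Theorem 3.5.** *Suppose that $X$ satisfies Opial's condition. Then, for every regular pair, all admissible indices and every $x^0$, the sequence $\{z^n\}$ converges weakly to a point of $S$.*

*Proof.* Let $z^{n_i}\rightharpoonup z$. By Lemma 3.3, it is enough to show that $z\in S$.

There is a closed separable subspace which contains $x^0$ and a point of $S$ and is invariant under all resolvents of $A$, $B$ and $C$. The part of $C$ in this subspace is m-accretive there. The argument below uses $A$ and $B$ only through (3.4) and the maps $U_{n,m}$. We may therefore assume that $X$ is separable.

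Let $\Omega$ be the closure of the set of pairs $\omega(t)=(x(t),f_t)$, for weak convergence in the first entry and pointwise convergence in the second. It is compact and metrizable. For $\omega=(\xi,f)\in\Omega$, Opial's condition says that $\xi$ is the unique minimizer of $f$ on $X$.

Let $\eta=\eta(\omega)$ be the minimizer of $f$ on $D$. The map $\eta$ is bounded. It is Borel, being the limit as $k\to\infty$ of the first term of a fixed dense sequence in $D$ at which $f<\inf_Df+1/k$. By (2.1), each function $\omega\mapsto\langle v,\nabla f(y)\rangle$ is a uniform limit of difference quotients, and so is continuous.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a probability measure $\pi$ on $[0,\infty)$, define a probability measure $P_\pi$ on $\Omega^2$ by

$$\int\Psi\,dP_\pi=\lim_{i,\,\mathcal U}\frac1{t_{n_i}}\int_0^{t_{n_i}}\!\!\int\Psi(\omega(t-s),\omega(t))\,\pi(ds)\,dt$$

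for continuous $\Psi$. Both marginals equal one measure $P$, independent of $\pi$, and $z=\int\xi\,dP$. We write points of $\Omega^2$ as $(\omega,\omega')$, with $\omega'=(\xi',f')$ and $\eta'=\eta(\omega')$. Put

$$N=\{v\in X:\ \langle v,j(w-w')\rangle=0\ \text{ for all } w,w'\in\operatorname{dom}C\}.$$

*Step 1: $P$-almost surely, $\nabla f(w)$ vanishes on $N$ for every $w\in D$.*

The operator $w\mapsto Cw+N$ is an accretive extension of $C$, so it equals $C$. Let $c\in Cw$, $v\in N$ and $R>0$. At each step apply (3.4) to whichever of $c\pm Rv$ gives the better bound. Summation gives

$$R\sum_{k\le n}\lambda_k|\langle v,j(w-x^k)\rangle|\le Mt_n+K_R,$$

where $M$ does not depend on $R$ and $K_R$ does not depend on $n$. Hence $\int|\langle v,\nabla f(w)\rangle|\,dP\le M/R$ for every $R$. Separability and continuity give the claim.

*Step 2: $\xi\in D$ almost surely.*

Let $\pi_h$ be the exponential law of mean $h$, and let $P_0$ be a weak* cluster point of $P_{\pi_h}$ as $h\to0$. Both marginals of $P_0$ are $P$. For each $\delta>0$, the closure of

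$$\{(\omega(t-s),\omega(t)):\ t\ge1/\delta,\ 0\le s\le\delta\}$$

has $P_{\pi_h}$-measure at least $1-e^{-\delta/h}$, and hence has full $P_0$-measure. So $P_0$-almost every pair is a limit of such pairs with $t\to\infty$ and $s\to0$.

For these limits, Lemma 3.4(a) gives $f'\le f$ on $D$. As the marginals agree, $f'=f$ on $D$ almost surely. Lemma 2.3 now applies to the maps $U_{n,m}$ leading from time $t-s$ to time $t$, and to any $w,w'\in\operatorname{dom}C$. We obtain

$$\eta'=\eta\quad\text{and}\quad\xi'-\xi\in N\qquad P_0\text{-almost surely}. \tag{3.5}$$

Let $y\in X$ and let $\psi\ge0$ be continuous on $\Omega$. Since $J_C^hy\in D$, Lemma 3.4(b) gives

$$\int\psi(\omega)f(\eta)\,dP\le\int\psi(\omega')f'(J_C^hy)\,dP_{\pi_h}\le\int\psi(\omega')f(y)\,dP_{\pi_h}.$$

The inequality between the outer terms passes to $P_0$, and then to bounded Borel $\psi\ge0$. Approximation by countably valued maps shows that

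$$\int f(\eta)\,dP\le\int f(y(\omega'))\,dP_0$$

for every bounded Borel map $y:\Omega\to X$. Take $y(\omega')=\eta'+\theta(\xi'-\eta')$, subtract the left side, divide by $\theta$, and let $\theta\downarrow0$. By (3.5) and Step 1,

$$0\le\int\langle\xi'-\eta,\nabla f(\eta)\rangle\,dP_0=\int\langle\xi-\eta,\nabla f(\eta)\rangle\,dP\le\int(f(\xi)-f(\eta))\,dP.$$

Since $\xi$ is the unique minimizer of $f$, we get $\xi=\eta\in D$ almost surely. In particular $z\in D$.

*Step 3: $G(T)z=z$ for every $T>0$.*

Let $\pi$ be the point mass at $T$. By Lemma 3.4(c), $f'(G(T)w)\le f(w)$ for all $w\in D$, $P_\pi$-almost surely. Taking $w=\xi$ gives

$$\min f'\le f'(G(T)\xi)\le\min f.$$

The outer terms have equal integrals, so $\xi'=G(T)\xi$ almost surely. Thus the law of $\xi$ is invariant under $G(T)$.

Let $\xi_1,\xi_2$ be independent, with the same invariant law of bounded support in $D$. The inequality $\|G(T)\xi_1-G(T)\xi_2\|\le\|\xi_1-\xi_2\|$ is an equality in expectation, hence almost surely. By strict convexity, $G(T)$ maps the midpoint of $\xi_1,\xi_2$ to the midpoint of their images. So the law of $(\xi_1+\xi_2)/2$ is invariant too.

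By induction, the mean of $2^k$ independent copies of $\xi$ has an invariant law. These means converge almost surely in norm to $z$, by the strong law of large numbers. Therefore $G(T)z=z$, and $z\in S$. □

Two conclusions hold without Opial's condition. The first is a dual ergodic theorem, of the kind introduced by Bruck and Reich [7]. In Hilbert space it reduces to Theorem 3.1.

**Theorem 3.6.** *Let $(A,B)$ be a regular pair and let the indices be admissible.*

(i) *There is exactly one $\bar x\in X$ with $t_n^{-1}\sum_{k\le n}\lambda_kj(x^k-\bar x)\rightharpoonup0$, and $\bar x\in S$.*

(ii) *If $B$ is bounded on a neighborhood of each point of $S$, for instance if $B:X\to X$ is continuous, then $\{z^n\}$ converges weakly to a point of $S$.*

*Proof.* (i) Let $F$ be the limit of $t_n^{-1}\sum_{k\le n}\lambda_k\Phi(\cdot-x^k)$ along a free ultrafilter, and let $\bar x$ be its minimizer. Averaging Lemma 3.4(b) gives $F(J_C^1\bar x)\le F(\bar x)$, so $\bar x\in S$. By Lemma 3.3(b), the restriction of $F$ to $S$ does not depend on the ultrafilter, and hence neither does $\bar x$. The assertion follows because $\bar x$ is the only zero of $\nabla F$.

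(ii) We use two known facts. The first is Kobayashi's estimate [10] (see also [18]): for $c\in Cw$,

$$\|J_C^{h_n}\cdots J_C^{h_1}w-G(h_1+\dots+h_n)w\|\le\|c\|(h_1^2+\dots+h_n^2)^{1/2}.$$

The second is that, in a uniformly convex space with Fréchet differentiable norm, the time averages of each trajectory of $G$ converge weakly to a point of $S$, provided $S\ne\emptyset$ [15].

Let $z$ be a weak cluster point of $\{z^n\}$, and let $u$ be its nearest point in $S$. Choose $\theta\in(0,1)$ so small that all the points $v^n=u+\theta(x^n-u)$ lie in a ball about $u$ on which $B$ is bounded. Fix $\delta>0$.

By (2.2) and Lemma 3.3(b), $\sup_{n\ge m}\|U_{n,m}v^m-v^n\|\le\delta$ for large $m$. Put $w^m=v^m$ and $w^n=J_C^{\lambda_n}w^{n-1}$ for $n>m$. These points stay in the ball. So (3.3) gives $\sup_{n\ge m}\|U_{n,m}v^m-w^n\|\le\delta$ for large $m$.

Fix such an $m$. The vectors $(w^{n-1}-w^n)/\lambda_n\in Cw^n$ have nonincreasing norms. Hence Kobayashi's estimate gives $\sup_{n\ge l}\|w^n-G(t_n-t_l)w^l\|\le\delta$ for large $l$.

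Thus $v^n$ is eventually within $3\delta$ of a Lipschitz trajectory of $G$. Averaging shows that $u+\theta(z-u)$ is within $3\delta$ of $S$. As $\delta$ is arbitrary, this point lies in $S$, and the choice of $u$ forces $z=u$. Lemma 3.3(c) completes the proof. □

## 4. Necessity of Opial's Condition

Let $Y$ be uniformly convex and uniformly smooth, let $1<r<\infty$, and put $r^*=r/(r-1)$. The space $X=Y\oplus_r\mathbb R$, with norm $(\|y\|^r+|d|^r)^{1/r}$, is again uniformly convex and uniformly smooth. Write $j_ry=\|y\|^{r-2}jy$, with $j_r0=0$, and $\varphi(\tau)=|\tau|^{r-1}\operatorname{sgn}\tau$. For values $(c,a)$ and $(c',a')$ at points $(y,d)$ and $(y',d')$, accretivity in $X$ means

$$\langle c-c',j_r(y-y')\rangle+(a-a')\varphi(d-d')\ge0. \tag{4.1}$$

We shall build an operator $A$ whose resolvents act on $Y$ like those of different operators for different indices, although this dependence is absent from $A+B$. It will lead the iterates slowly along a curve on a sphere. The latter device is familiar from counterexamples to norm convergence, such as [9].

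The first part of the next lemma is the known relation between Opial's condition and the duality map; compare [20].

**Lemma 4.1.** *Suppose that $Y$ fails Opial's condition. Then there are unit vectors $u_k\rightharpoonup\zeta\ne0$ and rectifiable arcs $\Gamma_k$ from $u_k$ to $u_{k+1}$ in the unit sphere such that $jy_k\rightharpoonup0$ whenever $y_k\in\Gamma_k$.*

*Proof.* There are $x_k\rightharpoonup\xi$ and $y\ne\xi$ with $\lim\|x_k-y\|\le\lim\|x_k-\xi\|$. Let $f$ be the limit of $\Phi(\cdot-x_k)$ along a free ultrafilter. Its unique minimizer $\eta$ differs from $\xi$. Since $\nabla f(\eta)=0$, a subsequence satisfies $j(x_k-\eta)\rightharpoonup0$. We may also assume that $\|x_k-\eta\|$ converges, necessarily to a positive limit. Normalizing $x_k-\eta$ gives $u_k\rightharpoonup\zeta\neq0$ with $ju_k\rightharpoonup0$.

Pass to a subsequence with $|\langle u_k,ju_{k+1}\rangle|\le\frac12$. For $0\le\tau\le1$,

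$$\|(1-\tau)ju_k+\tau ju_{k+1}\|\ge\max\{1-\tfrac32\tau,\ 2\tau-1\}\ge\tfrac17.$$

So the normalized segments still tend weakly to $0$. Their images under $j^{-1}$ are continuous arcs in the unit sphere of $Y$. Approximate the $k$th arc within $1/k$ by the radial projection of an inscribed polygon. The uniform continuity of $j$ gives the conclusion. □

**Lemma 4.2.** *Let $K=6r+5$. For all $\beta,\chi,\sigma\ge0$,*

$$\big(1-(1+\beta)^{-r}\big)\,\varphi\big((\chi+\beta\chi)^{r^*}-(\chi+\sigma)^{r^*}\big)\ge\beta\chi\sigma^{r-1}-K\sigma^r.$$

*Proof.* The first factor lies between $\beta/(1+\beta)$ and $\min\{1,r\beta\}$. Since $(r^*-1)(r-1)=1$ and $(r^*)^{r-1}<3$, we have

$$a(a-b)^{r-1}\le\varphi(a^{r^*}-b^{r^*})\le3a(a-b)^{r-1}\qquad(a\ge b\ge0).$$

If $\beta\chi\ge2\sigma$, the second factor is at least $(1+\beta)\chi\sigma^{r-1}$, and the claim follows. If $\beta\chi<2\sigma$, the second factor is at least $-3(\chi+\sigma)\sigma^{r-1}$. The product is then at least $-3(2r+1)\sigma^r$, while $\beta\chi\sigma^{r-1}\le2\sigma^r$. □

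**Theorem 4.3.** *Suppose that $Y$ fails Opial's condition. Let $\{\lambda_n\}$ be positive and nonincreasing, with $\sum\lambda_n=\infty$ and*

$$\frac1{\lambda_n}-\frac1{\lambda_{n-1}}\ge t_n^5\qquad\text{for all large }n. \tag{4.2}$$

*Then there are a regular pair in $X=Y\oplus_r\mathbb R$, with $A+B=I+B$ and $S=\{0\}$, and a point $x^0$ such that $\{z^n\}$ converges weakly to a nonzero point for every positive sequence $\{\mu_n\}$.*

*Proof.* Let $B$ have domain $Y\times\{0\}$ and constant value $\{0\}\times\mathbb R$. It is m-accretive, and $J_B^\mu(y,d)=(y,0)$ for every $\mu$.

*Step 1: the parameters.* Define $\lambda(t)$ for $t\ge t_1$ by $\lambda(t_n)=\lambda_n$ and linear interpolation of $\log\lambda$. On $(t_{n-1},t_n)$, for large $n$,

$$-(\log\lambda)'=\frac1{\lambda_n}\log\frac{\lambda_{n-1}}{\lambda_n}\ge\frac1{\lambda_n}-\frac1{\lambda_{n-1}}\ge t^5.$$

With $K$ as in Lemma 4.2, put

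$$\kappa(t)=\max\{t,T\}^{-2},\qquad s(t)=\tfrac14\big(\kappa(t)/K\big)^{1/r}\lambda(t)^{-1/r^*}.$$

Here $T\ge\max\{t_1,48Krr^*\}$ is chosen so large that $(\log s)'\ge t^5/(2r^*)$ almost everywhere on $(T,\infty)$. The function $s$ is continuous and nondecreasing, and it tends to infinity.

*Step 2: the path.* Take $u_k$, $\zeta$ and $\Gamma_k$ from Lemma 4.1, and let $L_k$ be the length of $\Gamma_k$. Let $\varpi$ be the modulus of continuity of $y\mapsto jy/\|y\|$ on $\{\frac12\le\|y\|\le2\}$. Choose $c_k\in(0,1]$, tending to $0$, with $L_k\varpi(2c_k)\le2^{-k-3}$.

We define a path $e(t)$ which rests at $u_1$, traverses $\Gamma_1$, rests at $u_2$, and so on. On each interval $[t_{n-1},t_n]$ it has constant speed and covers a length $v_n$. Put

$$\delta_0=0,\qquad\delta_n=\frac{\delta_{n-1}+v_n}{1+\lambda_n}.$$

The first rest lasts until $t_n\ge T$ and $\lambda_n\le1$. The arc $\Gamma_k$ is traversed at speed $c_k$, except for a possibly slower last step, so this takes time at most $L_k/c_k+1$. The rest at $u_k$ lasts until $\delta_n\le c_k$, which occurs because $\sum\lambda_n=\infty$. We also require it to last at least $k\sum_{i\le k}(L_i/c_i+1)$.

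The path $e$ is 1-Lipschitz and constant on $[0,T]$, and the times at which it moves have density zero. By induction, $\delta_n\le c_k$ while $\Gamma_k$ is traversed. Consequently

$$\delta_n\to0,\qquad\sum_nv_n\,\varpi(\delta_{n-1}+v_n)\le\tfrac18. \tag{4.3}$$

*Step 3: the operator.* For $t\ge t_1$ and $y\in Y$, define

$$R_ty=\big(1-\kappa(t)-\|y-e(t)\|\big)_+e(t),\qquad F_ty=y-(1-\kappa(t))R_ty,$$

$$\chi_t(y)=\min\Big\{\tfrac14,\ \sup_{\tau\ge t}\big(1-\|y-e(\tau)\|\big)_+\Big\},\qquad d(t,y)=\Big(\frac{\kappa(t)}{Ks(t)}\Big)^{r^*/r}\chi_t(y)^{r^*}.$$

All of these are continuous in $(t,y)$. The map $R_t$ is nonexpansive and fixes $0$. The function $\chi_t(y)$ is nonincreasing in $t$ and 1-Lipschitz in $y$. Let the graph of $A$ consist of the pairs

$$\big((y,d),\,(F_ty,-s(t))\big),\qquad y\in Y,$$

where either $t>t_1$ and $d=d(t,y)$, or $t=t_1$ and $d\ge d(t_1,y)$.

To prove accretivity, take two such pairs, with parameters $(t,y,d)$ and $(t',y',d')$. The case $t=t'$ is immediate, so let $t<t'$. Put

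$$\sigma=\|y-y'\|,\qquad\chi=\chi_t(y),\qquad\beta=(s(t')/s(t))^{1/r}-1,\qquad\kappa'=\kappa(t').$$

We claim that

$$\|F_ty-F_{t'}y\|\le\frac{\kappa'}K\beta\chi. \tag{4.4}$$

The left side vanishes if $t'\le T$ or $R_ty=R_{t'}y=0$. Otherwise $\chi\ge\kappa'=t'^{-2}$. Put $\bar t=\max\{t,T\}$. The map $\tau\mapsto F_\tau y$ is 4-Lipschitz and is constant for $\tau\le T$. So the left side of (4.4) is at most $4(t'-\bar t)$. On the other hand,

$$\beta\ge\frac1r\log\frac{s(t')}{s(\bar t)}\ge\frac{t'^6-\bar t^{\,6}}{12rr^*}\ge\frac{t'^5(t'-\bar t)}{12rr^*}\ge4Kt'^4(t'-\bar t).$$

This proves (4.4). Since $I-F_{t'}$ is $(1-\kappa')$-Lipschitz, it follows that

$$\langle F_ty-F_{t'}y',j_r(y-y')\rangle\ge\frac{\kappa'}K\big(K\sigma^r-\beta\chi\sigma^{r-1}\big). \tag{4.5}$$

Next put $E=(\kappa'/(Ks(t')))^{r^*/r}$. Since $\kappa(t)\ge\kappa'$ and $\chi_{t'}(y')\le\chi+\sigma$, we have $d\ge E(\chi+\beta\chi)^{r^*}$ and $d'\le E(\chi+\sigma)^{r^*}$. Moreover,

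$$(s(t')-s(t))E^{r-1}=\frac{\kappa'}K\big(1-(1+\beta)^{-r}\big).$$

Lemma 4.2 therefore gives

$$(s(t')-s(t))\,\varphi(d-d')\ge\frac{\kappa'}K\big(\beta\chi\sigma^{r-1}-K\sigma^r\big). \tag{4.6}$$

The sum of (4.5) and (4.6) is (4.1). So $A$ is accretive.

To see that $I+A$ is onto, fix $(w,\alpha)\in X$. By the contraction principle, $y+F_ty=w$ has a unique solution $y(t)$, which is continuous in $t$. The continuous function $d(t,y(t))-s(t)$ tends to $-\infty$. It therefore takes the value $\alpha$, unless $\alpha$ exceeds its value at $t_1$. In that case take $t=t_1$ and $d=\alpha+s(t_1)$. Hence $A$ is m-accretive.

*Step 4: the sum.* For each $y$ we have $\chi_t(y)=0$ for all large $t$. This is clear for $y=0$. For $y\ne0$, uniform convexity gives $c_y>0$ such that

$$\Phi(e(t)-y)\ge\tfrac12-\langle y,je(t)\rangle+c_y,$$

and $je(t)\rightharpoonup0$.

Thus every $(y,0)$ lies in $\operatorname{dom}A$. Also, $d(t,y)=0$ implies $F_ty=y$. Hence $(A+B)(y,0)=\{y\}\times\mathbb R$, that is, $A+B=I+B$. The pair is regular and $S=\{0\}$.

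*Step 5: the orbit.* Write $e_n=e(t_n)$, and define

$$y^0=e_0/2,\qquad y^n=(I+\lambda_nF_{t_n})^{-1}y^{n-1}.$$

Since $F_t0=0$, the norms $\|y^n\|$ are nonincreasing, with a limit $\theta\le\frac12$. In particular $R_{t_n}y^n$ lies on the segment $[0,e_n/2]$. The identity

$$(1+\lambda_n)y^n=y^{n-1}+\lambda_n(1-\kappa(t_n))R_{t_n}y^n$$

then shows by induction that $\operatorname{dist}(y^n,[0,e_n/2])\le\delta_n$. Hence

$$y^n-\theta e_n\to0. \tag{4.7}$$

Let $\ell_n=\|e_n-y^n\|$, and let $g$ be the unit functional norming $e_n-y^{n-1}$. This vector is within $\delta_{n-1}+v_n$ of a point $\alpha e_{n-1}$ with $\frac12\le\alpha\le1$. So $\|g-je_{n-1}\|\le\varpi(\delta_{n-1}+v_n)$. We also have $\langle e_n-e_{n-1},je_{n-1}\rangle\le0$ and $\|F_{t_n}e_n\|\le2\kappa(t_n)$. Therefore

$$\begin{aligned}\ell_n&\le\|e_n-y^{n-1}\|+2\lambda_n\kappa(t_n)\\&\le\ell_{n-1}+\langle e_n-e_{n-1},g\rangle+2\lambda_n\kappa(t_n)\\&\le\ell_{n-1}+v_n\varpi(\delta_{n-1}+v_n)+2\lambda_n\kappa(t_n).\end{aligned}$$

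Now $\ell_0=\frac12$ and $2\sum\lambda_n\kappa(t_n)\le4/T\le\frac18$. With (4.3), this gives $\ell_n\le\frac34$ for all $n$. It follows that $\theta\ge\frac14$ and $\chi_{t_n}(y^n)=\frac14$.

By the definition of $s$, the last equality gives $d(t_n,y^n)=\lambda_ns(t_n)$. Thus

$$J_A^{\lambda_n}(y^{n-1},0)=(y^n,\lambda_ns(t_n)).$$

So the iterates (1.2) from $x^0=(y^0,0)$ are $x^n=(y^n,0)$. The path rests at the points $u_k\rightharpoonup\zeta$ outside a set of times of density zero. By (4.7), $z^n\rightharpoonup(\theta\zeta,0)\neq0$. □

**Corollary 4.4.** *For a uniformly convex and uniformly smooth space $Y\neq\{0\}$ and $1<r<\infty$, the following are equivalent.*

(i) *$Y$ satisfies Opial's condition.*

(ii) *In $Y\oplus_r\mathbb R$, for every regular pair, all admissible indices and every $x^0$, the averages $z^n$ converge weakly to a solution of (1.1).*

*Proof.* Opial's condition passes from $Y$ to $Y\oplus_r\mathbb R$, so Theorem 3.5 shows that (i) implies (ii).

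For the converse, by Theorem 4.3 we only need admissible indices $\lambda_n=\mu_n$ which decrease and satisfy (4.2). Let $\lambda_1=1$, and let $\lambda_n$ be the largest positive number with

$$1/\lambda_n\ge1/\lambda_{n-1}+(t_{n-1}+1)^5,\qquad\rho(\lambda_n)\le\lambda_n\exp(-t_{n-1}).$$

If $\{t_n\}$ were bounded, we would have $1/\lambda_n=O(n)$, a contradiction. So $\sum\lambda_n=\infty$. The second inequality gives $\sum\rho(\lambda_n)<\infty$. □

**Corollary 4.5.** *Let $1<p<\infty$.*

(i) *In $\ell^p$, if $\{\lambda_n\}\in\ell^{\min\{p,2\}}\setminus\ell^1$ and $\{\lambda_n-\mu_n\}\in\ell^1$, then $\{z^n\}$ converges weakly to a solution for every regular pair.*

(ii) *In $L^p[0,1]$, $p\ne2$, with $\lambda_n=\mu_n=1/(n\log(n+1))$, there are a regular pair with $S=\{0\}$ and a starting point for which $\{x^n\}$ and $\{z^n\}$ converge weakly to a nonzero point.*

*Proof.* Part (i) is a case of Theorem 3.5.

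The indices in (ii) are admissible. They satisfy (4.2), because $1/\lambda_n-1/\lambda_{n-1}\ge\log(n+1)$ and $t_n=O(\log\log n)$. Take $Y=L^p[0,1]$ and $r=p$. In the manner of Opial's example [16], let $\psi$ be 1-periodic, equal to $2^{1/(p-1)}$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Then

$$\int_0^1|\psi|^{p-2}\psi=0\neq\int_0^1\psi.$$

As $\tau\to\infty$, the normalized functions $\psi(\tau\,\cdot)$ tend weakly to a nonzero constant $\zeta$, and their images under $j$ tend weakly to $0$. In Theorem 4.3 use the arcs $k\le\tau\le k+1$, made rectifiable as in Lemma 4.1. Then $e(t)\rightharpoonup\zeta$, so (4.7) gives $x^n\rightharpoonup(\theta\zeta,0)$.

Finally, $Y\oplus_p\mathbb R$ is isometric to the subspace of $L^p[0,1]$ consisting of the functions constant on $[\frac12,1]$. This subspace is the range of a conditional expectation, so Remark 2.4 applies. □

Condition (4.2) excludes $\lambda_n=1/n$. We have not decided whether that particular sequence admits a counterexample in $L^p$.

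**Remark 4.6.** The construction also works for $Y=\ell^2$ and $r=2$, with quarter circles joining orthonormal vectors $u_k$. Then $\zeta=0$, but $\|x^n\|\ge\frac14$, and sufficiently long rests give $\limsup\|z^n\|\ge\frac14$. So in the norm convergence theorem [1, Theorem 3.5(i)], strong monotonicity of $B$ cannot be replaced by that of $A+B$.

## 5. Sharpness of the Exponent

**Theorem 5.1.** *Let $1<p<\infty$ and $q=\min\{p,2\}$. Suppose that $\lambda_n\to0$ and*

$$\sup_{a>0}\,a^q\,\#\{n:\lambda_n\ge a\}=\infty.$$

*Then the two-dimensional space $\ell_2^p$ carries a regular pair for which $x^0=0$ gives $\|z^n\|\to\infty$, for every positive sequence $\{\mu_n\}$. The same holds in $\ell^p$ and $L^p[0,1]$.*

*Proof.* Let $g=(1,0)$ and $h=(0,1)$ if $p\le2$. Let $g=(1,1)$ and $h=(1,-1)$ if $p>2$. In both cases $\langle h,jg\rangle=0$. So $B(yg)=\mathbb Rh$, $y\in\mathbb R$, defines an m-accretive operator, and $J_B^\mu(yg+dh)=yg$.

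For $0<\epsilon<1$, define $h_\epsilon=h-\tau(\epsilon)g$ by requiring $\langle h_\epsilon,j(g+\epsilon h)\rangle=0$. Then $\tau(\epsilon)=\epsilon^{p-1}$ for $p\le2$, and $\tau(\epsilon)=\tanh((p-1)\operatorname{artanh}\epsilon)$ for $p>2$. Hence $\epsilon^{q-1}\le\tau(\epsilon)\le1$.

Any $x=yg+dh$ can be written as $x'+\beta h_\epsilon$, with $x'\in\mathbb R(g+\epsilon h)$ and $\beta=(d-\epsilon y)/(1+\epsilon\tau(\epsilon))$. Since

$$\beta\langle h_\epsilon,jx\rangle=\langle x-x',jx-jx'\rangle\ge0,$$

the product of $h_\epsilon$ with any nondecreasing function of $d-\epsilon y$ is accretive.

Choose $a_k\in(0,1)$ with $a_k^q\,\#\{n:\lambda_n\ge a_k\}\ge4^k$. Put $\epsilon_k=a_k/(2k)$ and

$$A(yg+dh)=-h+\sum_{k\ge1}2^{-k-1}\min\{1,(d/\epsilon_k-y)_+\}\,h_{\epsilon_k}.$$

This map is continuous and accretive, hence m-accretive. Moreover $(A+B)(yg)=c(y)g+\mathbb Rh$, where $c$ is continuous and nondecreasing and $c(0)=0$. So the pair is regular.

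Write $J_A^{\lambda_n}x^{n-1}=y_ng+d_nh$, so that $x^n=y_ng$. Comparing coordinates gives $d_n\ge\lambda_n/2$ and

$$y_n-y_{n-1}=\lambda_n\sum_k2^{-k-1}\tau(\epsilon_k)\min\{1,(d_n/\epsilon_k-y_n)_+\}\ge0.$$

Suppose that $y_n\le R$ for all $n$. For $k\ge R+1$, the minimum equals $1$ whenever $\lambda_n\ge a_k$. Summing over these $n$ gives $R\ge2^{k-1}(2k)^{1-q}$, which is false for large $k$. Hence $y_n\to\infty$. The hypothesis implies $\sum\lambda_n=\infty$, so $\|z^n\|\to\infty$. The last assertion follows from Remark 2.4. □

For $\lambda_n=\mu_n=n^{-\alpha}$ in $\ell^p$, ergodic convergence therefore holds for all regular pairs when $1/q<\alpha\le1$, and fails for some regular pair when $0<\alpha<1/q$. The endpoint $\alpha=1/q$ is not decided here. In particular, Passty's condition $\{\lambda_n\}\in\ell^2\setminus\ell^1$ is insufficient for $p<2$, even in the plane.

**Remark 5.2.** In $\ell_2^{10}$, let $Q_1,Q_2$ be the projections of norm one onto the lines through $(1,\frac45)$ and $(-\frac45,1)$. Let $A$ and $B$ take the constant values $\ker Q_1$ and $\ker Q_2$ on these lines. They form a regular pair whose resolvents are $Q_1$ and $Q_2$ for all indices. The Douglas–Rachford map $Q_1(2Q_2-I)+I-Q_2$ has characteristic polynomial $t^2-2ct+c$, where

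$$c=\operatorname{tr}Q_1Q_2=-\Big(\frac{0.8-0.8^9}{1+0.8^{10}}\Big)^2<-\frac13.$$

It therefore has an eigenvalue below $-1$, and so it has unbounded orbits. The double backward method for the same pair is covered by Theorem 3.5.
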